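# On the Circle Criterion and Unstable SISO Plants with an Input Nonlinearity: Optimality up to a Logarithm among Smooth Time-Invariant Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Scaled Relative Graphs* (SRGs) and the circle criterion can be used to design incrementally stabilizing controllers for unstable nonlinear plants. However, these tests are only sufficient, which leaves open how much such a design gives away. In this paper, we study this question for strictly proper rational SISO plants with a static $C^1$ input nonlinearity whose slope ranges over $[k_1,k_2]\subset(0,\infty)$. We allow all finite-dimensional time-invariant $C^1$ controllers at rest at the origin, including nonlinear ones that know the nonlinearity. Let $\mu_\star$ be the supremal ratio $k_2/k_1$ for which such a controller gives a finite incremental $L_2$-gain from reference and input disturbance, and let $\mu_{\rm c}$ be the supremal ratio reached with the circle criterion. Classical gain-margin theory gives $\mu_{\rm c}\le\mu_\star\le\mu_{\rm c}^2$. We prove that $\mu_\star\le C\mu_{\rm c}\log(2\mu_{\rm c})$ with an absolute constant $C$, whatever the orders of plant and controller. If the unstable poles and zeros lie in a cone around the positive real axis, the logarithm can be dropped, with $C$ depending on the cone. If the closed right half-plane contains exactly one pole and one zero, then $\mu_{\rm c}<\mu_\star<2\mu_{\rm c}$, and the factor $2$ is best possible. The main tool is a weak-type estimate for the frequency response of absolutely stable loops, obtained by switching the gain at random.

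## 1. Introduction

For *Linear Time-Invariant* (LTI) systems, frequency-domain methods tell the designer both how to stabilize a plant and when no controller can meet a specification. A classical instance is Tannenbaum's solution of the gain-margin problem [22, 11], which determines from the unstable poles and zeros the widest interval of constant gains that one LTI controller can handle.

For nonlinear loops, the available graphical tools are sufficient conditions. The SRG [19, 1] was extended to unstable LTI components by Krebbekx, Tóth and Das [13], with the aim of designing stabilizing controllers for unstable plants. Other treatments of unbounded components are given in [2, 3]. For a slope-restricted nonlinearity, the standard SRG bound is a disk, and the test of [13] becomes the circle criterion [20, 25] together with a gain bound. When no controller passes this test, one cannot tell whether the plant or the test is at fault.

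The conservatism of the circle criterion has mostly been studied for a *given* loop. Megretski [16] asked whether the criterion is sharp up to a factor independent of the order. The matrix statement that would have implied this was disproved by Rump [18] and by Megretski himself. It is also known that standard multipliers do not preserve incremental positivity [14], see also [8], but this limits the tests and not the systems. For *design*, the closest result that we know of is the gain-margin theorem. If the circle criterion can be met for slope ratios up to $\mu_{\rm c}$, then constant gains can be handled up to the ratio $\mu_{\rm c}^2$ and no further. In decibels, this leaves a factor of two undecided.

In this paper, we show that the true limit $\mu_\star$ lies near the lower end of this range when $\mu_{\rm c}$ is large. We consider strictly proper rational SISO plants with a $C^1$ input nonlinearity, and smooth finite-dimensional time-invariant controllers. Our main contributions are as follows.

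- *Necessary conditions for absolute stability* (Section 4): a loop that is stable for all time-varying gains in an interval obeys a two-point inequality and a weak-type estimate, with constants independent of its order.
- *Near-optimality of the circle criterion* (Theorem 2): every plant in the above class obeys $\mu_{\rm c}\le\mu_\star\le C\mu_{\rm c}\log(2\mu_{\rm c})$, with $C$ absolute.
- *Constant-factor optimality* (Theorems 3 and 4): the logarithm is not needed for unstable poles and zeros in a fixed cone. For exactly one pole and one zero in the closed right half-plane, the best constant is $2$.
- *Examples* (Section 6): we give a second-order plant with a known, invertible nonlinearity that can be given a finite $L_2$-gain, but that no controller in our class stabilizes incrementally.

Section 2 contains the preliminaries, Section 3 reduces the problem to time-varying gains, and Section 7 lists what remains open.

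## 2. Preliminaries

### 2.1 Notation and Conventions

We write $\mathbb C_+=\{\operatorname{Re}s>0\}$, and call a pole or zero *unstable* if it lies in $\mathbb C_+$. The real rational functions are $\mathbb R(s)$, and $RH_\infty$ consists of the proper ones without poles in $\operatorname{Re}s\ge0$. A proper $K\in\mathbb R(s)$ *stabilizes* $G$ if $S=(1+GK)^{-1}$, $GS$ and $KS$ belong to $RH_\infty$. The Nyquist diagram is $\operatorname{Nyq}(G)=G(j\mathbb R)$, and $D_{[k_1,k_2]}$ is the closed disk with diameter $[k_1,k_2]$.

The Hardy spaces on $\mathbb C_+$ are $H_2$ and $H_\infty$, with $\langle f,g\rangle=\int f(j\omega)\overline{g(j\omega)}\,d\omega$, and $P_+$ is the orthogonal projection onto $H_2$. The Lebesgue measure of $E\subset\mathbb R$ is $|E|$, and $\langle\sigma\rangle_I$ is the mean of $\sigma$ over an interval $I$. The letter $C$ denotes positive constants that may change between occurrences.

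### 2.2 Signals, Systems and Stability

Signals are defined on $[0,\infty)$, $\|\cdot\|$ is the $L_2$-norm, $P_T$ is truncation to $[0,T]$, and $L_{2\rm e}$ is the space of locally square-integrable signals. We study the loop

$$y=G\,\phi(u+d),\qquad u=Ke,\qquad e=r-y,\tag{1}$$

with zero initial state. Throughout, $G\in\mathbb R(s)$ is strictly proper, and $\phi:\mathbb R\to\mathbb R$ obeys $\phi(0)=0$.

Let $0<k_1<k_2<\infty$ and $\mu:=k_2/k_1$. We write $\partial\phi\in[k_1,k_2]$ if all difference quotients of $\phi$ lie in $[k_1,k_2]$. We say that $\phi$ has *slope range* $[k_1,k_2]$ if $\phi\in C^1$, $\inf\phi'=k_1$ and $\sup\phi'=k_2$.

A *smooth controller* is a system of any finite order of the form

$$\dot\xi=f_K(\xi,e),\qquad u=h_K(\xi,e),\qquad \xi(0)=0,$$

where $f_K,h_K$ are $C^1$ and vanish at the origin. This includes every proper $K\in\mathbb R(s)$.

**Definition 1.** A smooth controller *incrementally stabilizes* $(G,\phi)$ if (1) has a unique solution for all $r,d\in L_{2\rm e}$, and $(r,d)\mapsto(u,y)$ is a Lipschitz map from $L_2\times L_2$ to itself.

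We assume from now on that $G$ has at least one unstable pole and one unstable zero. Otherwise the circle criterion can be met for every $\mu$ [11], and there is nothing to prove.

### 2.3 Design with the Circle Criterion

Let $k_0=(k_1+k_2)/2$. An LTI controller $K$ satisfies the circle criterion if it stabilizes $k_0G$ and $\operatorname{dist}(\operatorname{Nyq}(GK)^{-1},-D_{[k_1,k_2]})>0$. The distance condition is equivalent to

$$\Big\|\frac{k_0GK}{1+k_0GK}\Big\|_\infty<\frac{\mu+1}{\mu-1}.$$

By the incremental small-gain theorem, such a $K$ incrementally stabilizes $(G,\phi)$ whenever $\partial\phi\in[k_1,k_2]$. The *circle margin* $\mu_{\rm c}(G)$ is the supremum of the ratios $\mu$ for which such a $K$ exists.

Let $B_p(s)=\prod\frac{s-p}{s+\bar p}$ and $B_z(s)=\prod\frac{s-z}{s+\bar z}$, where the products run over the unstable poles and zeros of $G$, with multiplicity. Put $\mathcal M_p=H_2\ominus B_pH_2$ and $\mathcal M_z=H_2\ominus B_zH_2$. The angle $\alpha\in(0,\pi/2)$ between these finite-dimensional spaces is given by

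$$\cos\alpha=\max\{|\langle f,g\rangle| : f\in\mathcal M_p,\ g\in\mathcal M_z,\ \|f\|=\|g\|=1\}.$$

**Proposition 1** ([21, 22, 11]). *The infimum of $\|GK/(1+GK)\|_\infty$ over all stabilizing $K$ is $1/\sin\alpha$. Hence*

$$\mu_{\rm c}=\frac{1+\sin\alpha}{1-\sin\alpha}\ge\frac1{\cos^2\alpha}.\tag{2}$$

*The supremum of the ratios $\mu$ for which one $K$ stabilizes $kG$ for all constant $k\in[k_1,k_2]$ is $\mu_{\rm c}^2$.*

The first statement is Nevanlinna–Pick interpolation in Sarason's form. The infimum is the norm of the operator on $\mathcal M_p+\mathcal M_z$ that is the identity on $\mathcal M_p$ and zero on $\mathcal M_z$. Poles and zeros on $j\mathbb R\cup\{\infty\}$ prescribe only the values $1$ and $0$ and do not change the infimum [11, 23]. See also [4, Ch. 11].

## 3. From Incremental to Absolute Stabilization

In this section, we show that neither knowledge of $\phi$ nor nonlinearity of a smooth controller affects the achievable ratio. The argument uses the classical link between incremental gains and linearizations, see, e.g., [7].

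### 3.1 Absolute Stability

**Definition 2.** Let $N\in RH_\infty$ with $N(\infty)=1$, and let $(A,b,c)$ be a minimal realization of $N-1$. We call $N$ *absolutely stable* if there are $C,\lambda>0$ such that all solutions of

$$\dot x=(A-\theta(t)bc)\,x,\qquad \theta:[0,\infty)\to[0,1]\ \text{measurable},\tag{3}$$

obey $|x(t)|\le Ce^{-\lambda t}|x(0)|$.

The input-output form of (3) is

$$w+\theta\cdot(N-1)w=d.\tag{4}$$

**Lemma 1.** *Let $N\in RH_\infty$ with $N(\infty)=1$. If $N$ is absolutely stable, there is a $\Gamma$ such that (4) implies $\|P_Tw\|\le\Gamma\|P_Td\|$ for all $T$, all $d\in L_{2\rm e}$ and all $\theta$ as in (3). Conversely, such a bound for bounded $d$ and piecewise constant $\theta$ with values in $(0,1)$ implies absolute stability.*

*Proof.* Equation (4) is realized by $\dot x=(A-\theta bc)x+bd$ and $w=d-\theta cx$, so the first claim follows from Young's inequality.

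For the converse, the bound extends to all $\theta$ and $d$ by approximation on $[0,T]$. Since $\dot x=Ax+bw$ with $A$ Hurwitz, $\|x\|+\sup_t|x(t)|\le C\|d\|$. By controllability, any state $x_0$ is reached at $t=1$ with $\theta=0$ and $|d(t)|\le C|x_0|$ on $[0,1]$. Hence there is a $C_1$ such that all solutions of (3) obey $\|x\|^2+\sup_t|x(t)|^2\le C_1|x(0)|^2$. Applying this from each initial time in $[0,t]$ gives

$$t|x(t)|^2\le C_1\|P_tx\|^2\le C_1^2|x(0)|^2.$$

So $|x|$ is at least halved over every interval of length $4C_1^2$. ∎

**Lemma 2.** *Let $N$ be absolutely stable. Then:*

a. *$1/N$ is absolutely stable.*

b. *$N(s)\notin(-\infty,0]$ for $\operatorname{Re}s\ge0$, and $|N'(s)/N(s)|\le2/\operatorname{Re}s$ on $\mathbb C_+$.*

c. *Every $\tilde N\in RH_\infty$ with $\tilde N(\infty)=1$ and $\|\tilde N-N\|_\infty$ small enough is absolutely stable.*

*Proof.* A minimal realization of $1/N-1$ is $(A-bc,-b,c)$, and for it (3) is unchanged up to $\theta\mapsto1-\theta$. This proves a.

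For constant $\theta\in(0,1]$, the function $1+\theta(N(s)-1)=\det(s-A+\theta bc)/\det(s-A)$ has no zeros in $\operatorname{Re}s\ge0$. So $N$ omits $(-\infty,0]$, and $Q=\sqrt N$ has positive real part. The Schwarz–Pick lemma gives $|Q'|\le\operatorname{Re}Q/\operatorname{Re}s$, which proves b.

Part c follows from Lemma 1 when $\Gamma\|\tilde N-N\|_\infty<1$. ∎

### 3.2 The Slope Margin

**Proposition 2.** *The following are equivalent.*

a. *For some $\phi$ with slope range $[k_1,k_2]$, some smooth controller incrementally stabilizes $(G,\phi)$.*

b. *Some proper $K\in\mathbb R(s)$ stabilizes $k_1G$ and makes the following function absolutely stable:*

$$N:=\frac{1+k_2GK}{1+k_1GK}.\tag{5}$$

c. *Some proper $K\in\mathbb R(s)$ incrementally stabilizes $(G,\phi)$ for all $\phi$ with $\partial\phi\in[k_1,k_2]$.*

*Proof.* For an LTI controller $K$, consider the linear loop

$$\tilde y=G\big(k\cdot(\tilde u+\tilde d)\big),\qquad\tilde u=K(\tilde r-\tilde y),\qquad k(t)=k_1+(k_2-k_1)\theta(t).\tag{6}$$

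With $S=(1+k_1GK)^{-1}$ and $w=k(\tilde u+\tilde d)-k_1\tilde u$, it is equivalent to

$$\begin{gathered}\tilde u=KS\tilde r-GKSw,\qquad\tilde y=k_1GKS\tilde r+GSw,\\ w+\theta\cdot(N-1)w=k\tilde d+(k-k_1)KS\tilde r.\end{gathered}\tag{7}$$

"a ⇒ b": Fix $T$ and a piecewise constant $k:[0,T]\to(k_1,k_2)$. Since $\phi'$ is continuous, there is a piecewise constant $d$, supported in $[0,T]$, with $\phi'(d)=k$ on $[0,T]$. Choose $r=P_TG\phi(d)$. On $[0,T]$, the solution of (1) then has $e=0$, $\xi=0$ and $u=0$. That is, the controller stays at rest while the plant moves.

Perturb $(r,d)$ by $\epsilon(\tilde r,\tilde d)$, with $\tilde r,\tilde d$ bounded and supported in $[0,T]$. The state equations are $C^1$ in state and input, so the solution is differentiable at $\epsilon=0$, uniformly on $[0,T]$. Its derivative solves (6), where $K$ is the linearization of the controller at the origin. This $K$ does not depend on $k$ or $T$. If $\Gamma$ is the Lipschitz constant in Definition 1, then

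$$\|P_T(\tilde u,\tilde y)\|\le\Gamma\|P_T(\tilde r,\tilde d)\|.$$

For constant $k\downarrow k_1$, this shows that $K$ stabilizes $k_1G$, so $N\in RH_\infty$. For $\tilde r=0$, it bounds $\|P_Tw\|$ by a fixed multiple of $\|P_T(k\tilde d)\|$. By (7) and Lemma 1, $N$ is absolutely stable.

"b ⇒ c": The state equations of (1) are globally Lipschitz, so solutions exist and are unique, and zero input gives the zero solution. The difference of two solutions obeys (6) for some measurable $k(t)\in[k_1,k_2]$. The incremental bound follows from (7) and Lemma 1.

"c ⇒ a" is immediate. ∎

Condition b depends only on $\mu$, as one sees by rescaling $K$, and it is preserved when $\mu$ decreases.

**Definition 3.** The *slope margin* $\mu_\star(G)$ is the supremum of the ratios $\mu$ for which the conditions of Proposition 2 hold.

Thus, if $\mu<\mu_\star$, one LTI controller works for all $\phi$ with $\partial\phi\in[k_1,k_2]$. If $\mu>\mu_\star$, no smooth controller works for any $\phi$ with slope range $[k_1,k_2]$. By condition b, $\mu_\star$ is also the best margin of LTI control against arbitrarily time-varying gains, which is the uncertainty class in [16]. Section 2.3 gives

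$$\mu_{\rm c}\le\mu_\star\le\mu_{\rm c}^2.\tag{8}$$

The slope margin also limits performance.

**Corollary 1.** *Let $\phi$ have slope range $[k_1,k_2]$, and let a smooth controller incrementally stabilize $(G,\phi)$. If $d\mapsto u$ has incremental gain at most $\Gamma>0$ for every fixed $r\in L_2$, then $\mu<\mu_\star$ and $\Gamma\ge(\mu_\star+\mu)/(\mu_\star-\mu)$.*

*Proof.* As above, (6) with $\tilde r=0$ obeys $\|P_T\tilde u\|\le\Gamma\|P_T\tilde d\|$. Let $0<\beta<\min(1,1/\Gamma)$. A piecewise constant gain $\hat k$ with values in $[(1-\beta)k_1,(1+\beta)k_2]$ factors as $k(1+\delta)$, with $k(t)\in[k_1,k_2]$ and $|\delta(t)|\le\beta$. The loop with gain $\hat k$ and input $\hat d$ is (6) with $\tilde d=\delta\tilde u+(1+\delta)\hat d$. Therefore

$$\|P_T\tilde u\|\le2\Gamma(1-\beta\Gamma)^{-1}\|P_T\hat d\|.$$

For constant $\hat k$, this gives $(1+k_1GK)/(1+\hat kGK)\in RH_\infty$, so $K$ stabilizes $\hat kG$. By Lemma 1, condition b holds on the larger interval, and $\mu(1+\beta)/(1-\beta)\le\mu_\star$. As $\mu_\star<\infty$, we must have $\Gamma>1$, and the claim follows by letting $\beta\to1/\Gamma$. ∎

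## 4. Necessary Conditions for Absolute Stability

In terms of (5), the circle criterion asks that $N$ have positive real part. Stability for constant gains asks this only of $\sqrt N$, which explains the square in (8). We now show that time-varying gains force $N$ itself to obey two estimates that are typical of positive real functions.

### 4.1 A Two-Point Inequality

The first estimate uses an extremal norm, a standard device for switched systems [17].

**Proposition 3.** *Let $N$ be absolutely stable, and let $p,z\in\mathbb C_+$ obey $N(p)=mN(z)$ with $m>1$. Then*

$$\frac{(m-1)^2}{m}\le\frac{|p-z|^2+(\operatorname{Re}(p-z))^2}{\operatorname{Re}p\,\operatorname{Re}z}.\tag{9}$$

*If $p,z$ are real and $R=\max(p/z,z/p)$, then $m\le2R-1$.*

*Proof.* For $x\in\mathbb C^n$, let $|x|_*$ be the supremum of $|x(t)|$ over all $t\ge0$ and all solutions of (3) starting at $x$. In this norm, $A_0=A$ and $A_1=A-bc$ generate contraction semigroups. Hence

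$$|(\lambda-A_i)x|_*\ge\operatorname{Re}\lambda\,|x|_*\qquad(\lambda\in\mathbb C,\ i=0,1).$$

Let $X_s=(s-A)^{-1}b$, so that $A_0X_s=sX_s-b$ and $A_1X_s=sX_s-N(s)b$. Put $x_0=X_p-X_z$ and $x_1=X_p-mX_z$. Both are nonzero, because $cx_0=(m-1)N(z)$ and $cx_1=m-1$. The terms in $b$ cancel, and

$$\begin{aligned}(m-1)A_0x_0&=(mp-z)x_0+(z-p)x_1,\\(m-1)A_1x_1&=m(p-z)x_0+(mz-p)x_1.\end{aligned}$$

It follows that

$$\operatorname{Re}(mp-z)|x_0|_*\le|p-z||x_1|_*,\qquad\operatorname{Re}(mz-p)|x_1|_*\le m|p-z||x_0|_*.$$

The two real parts have a positive sum, so at most one of them is nonpositive. In all cases, their product is at most $m|p-z|^2$. This product equals $(m-1)^2\operatorname{Re}p\operatorname{Re}z-m(\operatorname{Re}(p-z))^2$, which proves (9).

For real points, (9) reads $m+1/m\le2R+2/R-2$. Since $R^2\ge2R-1$, the right side is at most $(2R-1)+1/(2R-1)$. ∎

### 4.2 A Weak-Type Estimate

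Proposition 3 treats one pole and one zero at a time, whereas $\mu_{\rm c}$ reflects the joint effect of all of them. To capture this effect, we bound the size of the set of frequencies at which $N$ is large. For an interval $I$ with midpoint $\omega_I$, define

$$N_I:=\big|N(|I|+j\omega_I)\big|.$$

**Theorem 1.** *Let $N$ be absolutely stable. For every bounded interval $I\subset\mathbb R$ of positive length and every $\ell>0$,*

$$\big|\{\omega\in I:|N(j\omega)|>\ell N_I\}\big|\le C_0\frac{|I|}{\ell},\qquad C_0=256\pi.\tag{10}$$

For positive real functions, an estimate of this form is Kolmogorov's weak-type inequality [6]. That random gains lead to $H_2$-type conditions is known from mean-square stability theory [24, 5]. White noise is not an admissible gain here. We use a Markov chain instead, whose switching rate matches the length of $I$ and whose duty cycle matches the level $\ell$.

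*Proof.* The claim is trivial for $\ell<6$. Let $\ell\ge6$, $\rho=1/\ell$ and $q=|I|$. Let $\theta(t)\in\{0,1\}$ be the Markov chain with $\theta(0)=0$ that leaves $0$ at rate $\rho q$ and leaves $1$ at rate $(1-\rho)q$. Let $x$ solve (3) with $x(0)=b$, and put

$$w=-\theta cx,\qquad W(\omega)=1+\int_0^\infty e^{-j\omega t}w(t)\,dt,\qquad\Psi(\omega)=\mathbb E|W(\omega)|^2.$$

By absolute stability, $x$ decays exponentially, uniformly over all sample paths, so $\Psi$ is bounded. Since $\dot x=Ax+bw$, the Fourier transform of $x$ at $\nu$ is $(j\nu-A)^{-1}b\,W(\nu)$.

*Step 1: a martingale.* Fix $s=j\omega$ such that

$$\chi:=\rho N(s)+(1-\rho)N(s+q)\neq0.$$

This excludes finitely many $\omega$, since $\chi$ is rational in $s$ and equals $1$ at infinity. Define the row vectors

$$\Delta=-\chi^{-1}c(s+q-A)^{-1},\qquad v_0=\rho q\,\Delta(s-A)^{-1},\qquad v_1=v_0+\Delta.$$

The resolvent identity gives

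$$\Delta(j\nu-A)^{-1}b=-\frac{N(j\nu)-N(s+q)}{\chi\,(s+q-j\nu)}.\tag{11}$$

Taking $\nu=\omega$ yields $1+v_0b=N(s+q)/\chi$. Adding $\Delta b=(1-N(s+q))/\chi$ yields $1+v_1b=1/\chi$. Consider the bounded process

$$Y(t)=1+\int_0^te^{-s\tau}w(\tau)\,d\tau+e^{-st}v_{\theta(t)}x(t).$$

Its drift is $e^{-st}$ times a row vector applied to $x(t)$. In the states $\theta=0$ and $\theta=1$, this row vector is, respectively,

$$\begin{aligned}v_0(A-s)+\rho q\Delta&=0,\\-(1+v_1b)c+v_1(A-s)-(1-\rho)q\Delta&=-\chi^{-1}c-\Delta(s+q-A)=0.\end{aligned}$$

By Dynkin's formula, $Y$ is a martingale, with $Y(0)=N(s+q)/\chi\ne0$ and $Y(\infty)=W(\omega)$.

*Step 2: an integral inequality for $\Psi$.* The paths of $Y$ have locally finite variation. They jump by $\pm e^{-st}\Delta x(t)$ whenever the chain jumps, which happens at a rate of at least $\rho q$. Summing the squared jumps gives

$$\Psi(\omega)\ge|Y(0)|^2+\rho q\,\mathbb E\int_0^\infty|\Delta x(t)|^2dt.$$

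In particular, $\Psi(\omega)>0$. By Plancherel's theorem and (11),

$$|\chi|^2\,\Psi(\omega)\ge\frac{\rho q}{2\pi}\int_{\mathbb R}\frac{|N(j\nu)-N(q+j\omega)|^2}{q^2+(\omega-\nu)^2}\,\Psi(\nu)\,d\nu.\tag{12}$$

*Step 3: restriction to the level set.* Let $E$ be the set in (10), and assume $|E|>0$. By Lemma 2.b, $|N(q+j\omega)|\le3N_I$ for $\omega\in I$. Hence, for $\omega,\nu\in E$,

$$|N(j\nu)-N(q+j\omega)|\ge\tfrac12|N(j\nu)|,\qquad|\chi|\le4\rho|N(j\omega)|,\qquad q^2+(\omega-\nu)^2\le2q^2.$$

With $\psi(\omega)=|N(j\omega)|^2\Psi(\omega)$, inequality (12) implies

$$16\rho^2\psi(\omega)\ge\frac{\rho}{16\pi q}\int_E\psi(\nu)\,d\nu$$

for almost all $\omega\in E$. Integrating over $E$ and dividing by $\int_E\psi\in(0,\infty)$ gives $|E|\le256\pi\rho q$. ∎

## 5. Near-Optimality of the Circle Criterion

Let $1<\mu<\mu_\star$, and let $N$ be as in Proposition 2.b. With $S=(1+k_1GK)^{-1}$, we have $N-\mu=(1-\mu)S$ and $N-1=(k_2-k_1)G\cdot KS$. Since $GS$ and $KS$ are stable,

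$$N-\mu\in B_pH_\infty,\qquad N-1\in B_zH_\infty.\tag{13}$$

We have no bound on $\|N\|_\infty$, so we replace $N$ by the two functions

$$F_p=\frac{4N}{(\sqrt N+\sqrt\mu)^2},\qquad F_z=\frac4{(\sqrt N+1)^2}.$$

As $\operatorname{Re}\sqrt N>0$, one has $|\sqrt N+a|^2\ge|N|+a^2$ for $a>0$. Therefore

$$|F_p|\le4\min(1,|N|/\mu),\qquad|F_z|\le4\min(1,1/|N|).\tag{14}$$

Both are analytic functions of $N$, equal to $1$ at $N=\mu$ and $N=1$, respectively. By (13),

$$1-F_p\in B_pH_\infty,\qquad1-F_z\in B_zH_\infty.\tag{15}$$

### 5.1 Arbitrary Poles and Zeros

The following is our main result.

**Theorem 2.** *There is an absolute constant $C$ such that every strictly proper $G\in\mathbb R(s)$ with an unstable pole and an unstable zero obeys*

$$\mu_{\rm c}\le\mu_\star\le C\,\mu_{\rm c}\log(2\mu_{\rm c}).$$

*Proof.* The lower bound is in (8). For the upper bound, take $\mu$ and $N$ as above, and unit vectors $f\in\mathcal M_p$ and $g\in\mathcal M_z$. By (15), $f$ is orthogonal to $(1-F_p)H_2$, that is, $f=P_+(\bar F_pf)$. Likewise, $g$ is orthogonal to $(1-F_z)f$. Therefore

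$$|\langle f,g\rangle|=|\langle F_zf,g\rangle|\le\|F_zP_+(\bar F_pf)\|.\tag{16}$$

We estimate the right side with Theorem 5 in Appendix A. On the frequency axis, define

$$\sigma_0=\min(1,|N|/\mu)^2,\quad\tau_0=\min(1,1/|N|)^2,\quad\sigma=\sigma_0+\tfrac1\mu,\quad\tau=\tau_0+\tfrac1\mu.$$

For any interval $I$, Theorem 1 gives

$$\langle\sigma_0\rangle_I=\int_0^12t\,\frac{|\{\omega\in I:|N(j\omega)|>t\mu\}|}{|I|}\,dt\le\frac{2C_0N_I}{\mu}.$$

By Lemma 2.a, Theorem 1 also applies to $1/N$, and gives $\langle\tau_0\rangle_I\le2C_0/N_I$. The unknown number $N_I$ cancels in the product. Since $\sigma_0,\tau_0\le1$, we obtain

$$[\sigma,\tau]_{A_2}\le(4C_0^2+3)/\mu.$$

Both weights take values in $[1/\mu,2]$, so Lemma 3 bounds their $A_\infty$ constants by $1+2\log(2\mu)$. By (14), $|F_z|^2\le16\tau$ and $|F_p|^2\le16\sigma$. Hence

$$\|F_zP_+(\bar F_pf)\|^2\le16\int|P_+(\bar F_pf)|^2\tau\,d\omega\le C\frac{\log(2\mu)}\mu\int\frac{|F_pf|^2}{\sigma}\,d\omega\le C\frac{\log(2\mu)}\mu.$$

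With (16), this shows $\cos^2\alpha\le C\log(2\mu)/\mu$. By (2) and (8),

$$\mu\le C\mu_{\rm c}\log(2\mu)\le2C\mu_{\rm c}\log(2\mu_{\rm c}).$$

Letting $\mu\to\mu_\star$ completes the proof. ∎

In particular, $\log\mu_\star/\log\mu_{\rm c}\to1$ as $\mu_{\rm c}\to\infty$, uniformly over all plants. For constant gains, the corresponding ratio is always $2$.

### 5.2 Poles and Zeros in a Cone

The next result shows that an unbounded ratio $\mu_\star/\mu_{\rm c}$ can only come from unstable poles or zeros whose arguments approach $\pm\pi/2$.

**Theorem 3.** *Let $0<\kappa\le1$, and suppose that all unstable poles and zeros of $G$ lie in the cone $\operatorname{Re}s\ge\kappa|s|$. Then $\mu_\star\le C_\kappa\mu_{\rm c}$, where $C_\kappa$ depends only on $\kappa$.*

*Proof.* Constants in this proof depend only on $\kappa$. Take $\mu$ and $N$ as above. For $i\in\mathbb Z$, let

$$\mathcal A_i=\{s:\operatorname{Re}s\ge0,\ 2^i\le|s|\le2^{i+1}\}.$$

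Put $\delta=10^{-18}$. Let $\mathcal P$ be the finite set of indices $i$ with $\min_{\mathcal A_i}|B_p|<\delta$, and define $\mathcal Z$ in the same way from $B_z$.

*Step 1: $\mathcal P$ and $\mathcal Z$ are far apart.* Let $i\in\mathcal P$ and $a=2^i$. We claim that $N(a)\ge\mu/C$. If some unstable pole has $a/2\le|p|\le4a$, then integrating Lemma 2.b along the segment from $a$ to $p$ gives $N(a)\ge e^{-20/\kappa}\mu$.

Otherwise, $|s-p|\ge|a-p|/3$ for all $s\in\mathcal A_i$ and all unstable poles $p$. Using $\operatorname{Re}s\le2a$ and Bernoulli's inequality,

$$|B_p(s)|^{-2}=\prod\Big(1+\frac{4\operatorname{Re}s\operatorname{Re}p}{|s-p|^2}\Big)\le\prod\Big(1+\frac{4a\operatorname{Re}p}{|a-p|^2}\Big)^{18}=|B_p(a)|^{-36}.$$

So $|B_p(a)|<1/10$. By (14) and (15), $|1-F_p|\le5|B_p|$ on $\mathbb C_+$. Hence $|F_p(a)|>1/2$, and (14) gives $N(a)>\mu/8$. This proves the claim.

The same argument with $F_z$ gives $N(2^l)\le C$ for $l\in\mathcal Z$. By Proposition 3, $N(2^i)/N(2^l)\le2^{|i-l|+1}$, and thus

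$$2^{|i-l|}\ge\mu/C\qquad(i\in\mathcal P,\ l\in\mathcal Z).\tag{17}$$

Since $\mu_{\rm c}>1$, we may assume that $\mu$ is so large that (17) forces $|i-l|\ge2$.

*Step 2: the angle.* Let $\Omega_p=\bigcup_{i\in\mathcal P}\mathcal A_i$ and $\Omega_z=\bigcup_{l\in\mathcal Z}\mathcal A_l$. Then $|B_p|\ge\delta$ on $\partial\Omega_p$ and $|B_z|\ge\delta$ on $\partial\Omega_z$.

Take unit vectors $f\in\mathcal M_p$ and $g\in\mathcal M_z$, and write $f^*(s)=\overline{f(-\bar s)}$. The function $f^*$ is strictly proper and rational, all its poles are interior to $\Omega_p$, and $B_pf^*$ is a unit vector in $H_2$. The analogous statements hold for $g^*$. We move the integral $\langle g,f\rangle=\int gf^*d\omega$ to $\partial\Omega_p$, and express $g^*(-\bar s)$ by Cauchy's formula on $\partial\Omega_z$. This gives

$$|\langle f,g\rangle|\le\frac1{2\pi}\int_{\partial\Omega_p}\int_{\partial\Omega_z}\frac{|f^*(s)||g^*(s')|}{|s'+\bar s|}\,|ds'||ds|\le C\sum_{i\in\mathcal P,\,l\in\mathcal Z}2^{-|i-l|/2}U_iV_l,$$

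where $U_i^2=\int_{\partial\Omega_p\cap\mathcal A_i}|f^*|^2|ds|$ and $V_l^2=\int_{\partial\Omega_z\cap\mathcal A_l}|g^*|^2|ds|$. The second inequality uses the Cauchy–Schwarz inequality and the bound $|s'+\bar s|\ge2^{\max(i,l)-1}$ for $s\in\mathcal A_i$ and $s'\in\mathcal A_l$.

Arc length on the semicircles $|s|=2^i$, $i\in\mathbb Z$, is a Carleson measure. Carleson's embedding theorem [6], applied to $B_pf^*$ and $B_zg^*$, gives $\sum U_i^2\le C$ and $\sum V_l^2\le C$. By (17) and Young's inequality, $\cos\alpha\le C\mu^{-1/2}$. The result follows from (2). ∎

### 5.3 One Pole and One Zero

In the simplest case we find the best constant. The construction below uses two factors of Zames–Falb type [26], not as multipliers, but to obtain a maximum principle.

**Theorem 4.** *Suppose that the only poles and finite zeros of $G$ in $\operatorname{Re}s\ge0$ are a simple pole $p>0$ and a simple zero $z>0$. Let $R=\max(p/z,z/p)$. Then $\mu_{\rm c}=R$ and*

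$$R\Big(\frac{1+\sqrt{2R}}{\sqrt2+\sqrt R}\Big)^2\le\mu_\star\le2R-1.\tag{18}$$

*Consequently, $\mu_{\rm c}<\mu_\star<2\mu_{\rm c}$, and $\mu_\star/\mu_{\rm c}\to2$ as $R\to\infty$.*

*Proof.* Here $\cos\alpha=2\sqrt{pz}/(p+z)$, so (2) gives $\mu_{\rm c}=R$. The upper bound follows from (13) and Proposition 3.

For the lower bound, let $a=\sqrt{pz/2}$, $\beta,\epsilon\in(0,1)$, $0<\omega_0<\omega_1$ and $\omega_2>0$. Define

$$Z_1=\epsilon\Big(1+\frac{\beta a}{s+a}\Big)+(1-\epsilon)\frac s{s+\omega_2},\qquad Z_2=\frac{s+\omega_0}{s+\omega_1},\qquad F=\frac{Z_1}{Z_2}.$$

The impulse responses $h_i$ of $Z_i-1$ obey $\|h_1\|_{L_1}\le\epsilon\beta+1-\epsilon<1$ and $\|h_2\|_{L_1}=1-\omega_0/\omega_1<1$.

First, we show that $F$ is absolutely stable. Substituting $w=Z_2v$ in (4), with $F$ in place of $N$, gives

$$v+(1-\theta)(h_2*v)+\theta(h_1*v)=d.$$

Choose $\lambda>0$ such that $\eta:=\max_i\int e^{\lambda t}|h_i(t)|dt<1$. If $d$ is bounded and supported in $[0,1]$, then taking weighted suprema over $[0,T]$ for each $T$ gives

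$$e^{\lambda t}|v(t)|\le e^\lambda\sup|d|/(1-\eta)$$

for every $\theta$. So $v$, $w$ and the state decay exponentially, uniformly in $\theta$. As in Lemma 1, such inputs reach every initial state, which proves absolute stability.

Next, we choose the parameters. The value $F(z)$ is affine in $\epsilon$. It exceeds $1$ at $\epsilon=1$, and is less than $1$ at $\epsilon=0$ if $\omega_2$ is large. Choose $\epsilon$ such that $F(z)=1$; this $\epsilon$ has a positive limit as $\omega_2\to\infty$. Let $s_1=\min(p,z)$ and $s_2=\max(p,z)$. Letting first $\omega_2\to\infty$, and then $\omega_1\to\infty$, $\omega_0\to0$ and $\beta\to1$, we find

$$\frac{F(s_1)}{F(s_2)}\to R\,\frac{(s_1+2a)(s_2+a)}{(s_1+a)(s_2+2a)}=R\Big(\frac{1+\sqrt{2R}}{\sqrt2+\sqrt R}\Big)^2.$$

Put $N_0=F$ if $p<z$, and $N_0=1/F$ otherwise. Then $N_0$ is absolutely stable, $N_0(z)=1$ and $N_0(p)=F(s_1)/F(s_2)$.

Finally, we construct the controller. Let $n$ be the relative degree of $G$, and put $N=1+(N_0-1)/(1+s/\omega_3)^n$. Since $N_0-1$ is strictly proper, $\|N-N_0\|_\infty\to0$ as $\omega_3\to\infty$. By Lemma 2.c, $N$ is absolutely stable for large $\omega_3$. Moreover, $\mu:=N(p)$ can be made arbitrarily close to the left side of (18). Define the proper controller

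$$K=\frac{N-1}{(\mu-N)G}.$$

Then $S=(1+GK)^{-1}=(\mu-N)/(\mu-1)$ and $KS=(N-1)/((\mu-1)G)$. Because $N(p)=\mu$ and $N(z)=1$, the functions $S$, $GS$ and $KS$ lie in $RH_\infty$. Equation (5) holds with $k_1=1$ and $k_2=\mu$, so $\mu\le\mu_\star$. ∎

## 6. Examples

### 6.1 Comparison of the Margins

Consider the plants

$$G_R(s)=\frac{R-s}{(s-1)(s+R)},\qquad R>1.$$

The table lists the lower bound on $\mu_\star$ from (18) and the upper bound from (9), rounded outward.

| $R$ | Circle margin $\mu_{\rm c}$ | Slope margin $\mu_\star$ | Constant-gain margin $\mu_{\rm c}^2$ |
|---|---|---|---|
| 4 | 4 | between 5.02 and 6.35 | 16 |
| 10 | 10 | between 14.29 and 18.15 | 100 |
| 100 | 100 | between 175.9 and 198.1 | 10000 |

### 6.2 A Known Nonlinearity That Cannot Be Compensated

Take $G_{10}$ and $\phi(x)=x+19\tanh x$, which has slope range $[1,20]$. Since $20<100$, one LTI controller stabilizes the linearizations of this plant at all constant operating points.

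The nonlinearity can also be inverted. If $K_0$ stabilizes $G_{10}$, then $u=\phi^{-1}(K_0e)$ is a smooth controller, and $|\phi(u+d)-K_0e|\le20|d|$. So the loop has a finite non-incremental $L_2$-gain.

Nevertheless, $20>\mu_\star$, and therefore no smooth controller of any order gives this plant a finite incremental $L_2$-gain.

For $\phi(x)=x+13\tanh x$, the ratio is $14$. An incrementally stabilizing LTI controller now exists, although none satisfies the circle criterion. By Corollary 1, under every such controller, the worst-case incremental gain from $d$ to $u$ over the references $r$ exceeds $7.7$. For a linear $\phi$, the infimum of this gain over LTI controllers is $11/9$.

## 7. Conclusion

We have determined, up to a logarithmic factor, the largest slope ratio of an input nonlinearity for which a strictly proper rational SISO plant can be incrementally stabilized by a smooth time-invariant controller. This ratio is given by the circle margin, which is computed from the unstable poles and zeros. Within this class of controllers, no refinement of the circle criterion or of the SRG test can enlarge the admissible ratio by more than a factor $C\log(2\mu_{\rm c})$. The factor is a constant for poles and zeros in a fixed cone, and its best value for a single pole and zero is $2$.

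We do not know whether the logarithm is ever needed. The constants in Theorems 2 and 3 have not been optimized, so (8), (9) and (18) are the bounds to use for a specific plant. Our results do not cover nonsmooth controllers, such as reset controllers, or time-varying controllers, which are known to improve margins for constant gains [12].

## Appendix A. Weighted Estimates

For positive, locally integrable weights $\sigma,\tau$ on $\mathbb R$, define

$$[\sigma,\tau]_{A_2}=\sup_I\langle\sigma\rangle_I\langle\tau\rangle_I,\qquad[\sigma]_{A_\infty}=\sup_I\frac{\int_IM(\sigma1_I)}{\int_I\sigma},$$

where $I$ runs over the bounded intervals and $M$ is the Hardy–Littlewood maximal operator.

**Theorem 5** ([9]; [10, Thm. 1.1] with $p=2$, $r=1$, combined with [15]). *There is an absolute constant $C$ such that the Hilbert transform $\mathcal H$ obeys*

$$\int|\mathcal Hh|^2\tau\le C\,[\sigma,\tau]_{A_2}\big([\sigma]_{A_\infty}+[\tau]_{A_\infty}\big)\int|h|^2\sigma^{-1}.$$

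The same estimate holds for $P_+$, which is a linear combination of $\mathcal H$ and the identity. Indeed, $\sigma\tau\le[\sigma,\tau]_{A_2}$ almost everywhere by Lebesgue's differentiation theorem, and $A_\infty$ constants are at least $1$.

**Lemma 3.** *If $\mu>1$ and $1/\mu\le\sigma\le2$, then $[\sigma]_{A_\infty}\le1+2\log(2\mu)$.*

*Proof.* We have $M(\sigma1_I)\le2$, and the maximal inequality gives $|\{M(\sigma1_I)>t\}|\le2t^{-1}\int_I\sigma$. Hence

$$\int_IM(\sigma1_I)\le\frac{|I|}\mu+\int_{1/\mu}^2\frac{2\,dt}t\int_I\sigma\le\big(1+2\log(2\mu)\big)\int_I\sigma.\qquad∎$$
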